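# A Note on Center Problems With Touching Forbidden Boxes in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restricted Euclidean center problem asks for a location outside the interior of a forbidden region $R$ which minimizes the largest distance to given facilities. We show that all optimal locations can be found in polynomial time, with the dimension part of the input, if $R$ is given as a union of axis-parallel boxes which may touch but have disjoint interiors. In any dimension, $K$ such boxes with $Q$ facets in total admit at most $(K+1)^2(Q+1)^2$ locally optimal locations. If up to $t$ boxes overlap, the exponent of the running time is $O(t)$, and under the Exponential Time Hypothesis it cannot be $o(t)$. The upper bounds extend to convex polyhedra whose facets meet transversally on the boundary of $R$.

## 1 Restricted Center Problems in Arbitrary Dimension

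In the classification scheme used by Hamacher and Schöbel [HS97], our subject is $1/\mathbb R^d/v_i=1,\ R=R_1\cup\dots\cup R_K/l_2/\max$. We look for

- one new location $X$
- in $\mathbb R^d$, where $d$ is part of the input,
- outside the interior of $R=R_1\cup\dots\cup R_K$,
- whose largest Euclidean distance to the existing facilities $Ex_1,\dots,Ex_M$ is as small as possible.

The problem is thus

$$\min_{X\in F:=\mathbb R^d\setminus int(R)} g(X),\qquad g(X):=\max_{m=1,\dots,M}l_2(X,Ex_m).$$

Each **piece** $R_k\ne\mathbb R^d$ is a closed convex polyhedron with nonempty interior, given by its facet inequalities. The pieces have $Q\ge K$ facets in total. All data are rational, with encoding length $\ell$. The **overlap** $t$ is the largest number of pieces with a common interior point. So $t=1$ means that the pieces only touch.

Let $\mathcal H$ be the set of hyperplanes spanned by facets of pieces, and $\mathcal H(X)$ the set of those spanned by facets containing $X$. A hyperplane shared by several facets is counted once. We assume throughout:

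**(T)** *For every $X\in\partial R$ the hyperplanes in $\mathcal H(X)$ have linearly independent normals.*

This always holds for **boxes**, that is, products of closed, possibly unbounded intervals. We make no claim for pieces violating (T).

In the plane the problem is well understood. Building on [HN95], the authors of [HS97] give a polynomial list of candidates for convex and non-convex polygons. Optimal algorithms for centers constrained to segments or to a simple polygon are given in [BBL14]. It is also observed in [HS97] that among pairwise disjoint polyhedra only the one containing the unrestricted center matters. For convex pieces which do not touch, it therefore suffices in any dimension to minimize $g$ on each facet.

We ask what happens when the pieces touch, so that they form a non-convex polyhedron. Two obvious approaches fail already for boxes with $t=1$.

*Minimizing on each facet.* In $\mathbb R^3$ take the boxes

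$$\{x_1\le0\le x_2\},\quad\{x_2\le0\le x_3\},\quad\{x_3\le0\le x_1\},\quad\{x_1,x_2,x_3\le0\}$$

and the single facility $(-1,-1,-1)$. Then $F$ is the nonnegative orthant and the optimal location is $0$. But every facet contains a negative unit vector, which is closer to the facility. Lower-dimensional faces are needed, and a box has up to $3^d$ faces.

*Covering $F$ by boxes.* Let $K\ge4$ and $d=\binom K2$, and identify the orthants with the tournaments on $K$ players. Let $R_k$ be the box in which player $k$ wins all games. A fraction $1-K2^{1-K}\ge\frac12$ of the orthants is feasible. A full-dimensional box in $F$ has to fix a lost game for every player, so it enters at most a fraction $2^{-K}$ of the orthants. Hence $2^{K-1}$ boxes are needed.

For overlapping polyhedra in variable dimension, covering questions are hard in general, see [ET11]. The closest positive result known to us is Iwama's counting test [Iwa89], which decides whether disjoint subcubes cover the Boolean cube. Its extension to bounded overlap appears in [FHRSV24]. This test will tell us whether a given point is feasible, but not where to look for an optimal one. We are not aware of an earlier polynomial algorithm for boxes with $t=1$, or of a polynomial bound on the number of optimal locations.

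**Theorem 1.1** *Assume (T).*

*a) All optimal locations can be computed in time $(Q+1)^{O(t)}\ell^{O(1)}$.*

*b) The function $g$ has at most $(Q+1)^{6t}$ local minimizers on $F$. For $t=1$ it has at most $(K+1)^2(Q+1)^2$.*

Section 2 describes the local minimizers, and Section 3 turns this description into an algorithm. Section 4 contains extensions and shows that the linear growth of the exponents with $t$ is necessary, in a) under the Exponential Time Hypothesis. A counting lemma is proved in the Appendix.

## 2 Basic Results for Touching Polyhedra

For $I\subseteq\{1,\dots,K\}$ put $R_I:=\bigcap_{k\in I}R_k$, with $R_\emptyset=\mathbb R^d$. Let

$$\mathcal I:=\{I: int(R_I)\ne\emptyset\},\qquad L:=|\mathcal I|\le(K+1)^t .$$

For $I\in\mathcal I$ let $\mathcal H_I$ be the set of facet hyperplanes of the pieces $R_k$, $k\in I$. The polyhedron $R_I$ lies on exactly one side of each of them. We write $k$ for the index set $\{k\}$.

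Suppose that the normals of $\mathcal H(X)$ are independent. By (T) this is true for all $X\in F$. Then $\mathcal H(X)$ cuts $\mathbb R^d$ into $2^{|\mathcal H(X)|}$ closed cones, the **orthants at** $X$. We say that $R_I$ **covers** an orthant if it contains all points of the orthant sufficiently close to $X$. This happens if and only if $I\in\mathcal I$, $X\in R_I$, and the orthant lies on the side of $R_I$ of every $H\in\mathcal H_I\cap\mathcal H(X)$. An orthant covered by no piece is **free**. Near $X$, the set $F$ coincides with the union of the free orthants.

For an orthant $W$ and $E\subseteq\mathcal H(X)$, let $W^E$ be the orthant obtained by changing sides at the hyperplanes in $E$.

**Lemma 2.1** *Let $X$ be a local minimizer on $F$ of a differentiable convex function $\varphi:\mathbb R^d\to\mathbb R$. Let $W$ be a free orthant at $X$, and let $a_H$ be a normal of $H\in\mathcal H(X)$ pointing to the side of $W$. Then there is a set $B\subseteq\mathcal H(X)$ such that*

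*a) $X$ minimizes $\varphi$ on $C:=\{Y: a_H\cdot(Y-X)\ge0\text{ for all }H\in B\}$,*

*b) no orthant $W^E$ with $\emptyset\ne E\subseteq B$ is free.*

**Proof.** Since $X$ is a local minimizer on $W$, we have $\nabla\varphi(X)=\sum_{H\in\mathcal H(X)}\lambda_Ha_H$ with all $\lambda_H\ge0$. Put $B:=\{H:\lambda_H>0\}$. Convexity gives a).

For b), pick $H\in E$ and a vector $\xi$ with $a_H\cdot\xi=-1$ which is orthogonal to all other normals of $\mathcal H(X)$. The ray from $X$ in direction $\xi$ lies in $W^E$, and $\nabla\varphi(X)\cdot\xi=-\lambda_H<0$. So $W^E$ cannot be free. ∎

Fix $X$, $W$ and $B$ as in Lemma 2.1. Call $I\in\mathcal I$ **present** if $R_I$ covers some $W^E$ with $E\subseteq B$. In this case $X\in R_I$. We split $\mathcal H_I\cap B$ into the set $P_I$ of hyperplanes having $R_I$ and $W$ on the same side and the set $N_I$ of the others. For present $I$ and $E\subseteq B$,

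$$R_I\text{ covers }W^E\iff N_I\subseteq E\subseteq B\setminus P_I. \tag{1}$$

For a weight function $w$ we write $w(S)=\sum_{H\in S}w_H$.

**Lemma 2.2**

*a) Some present $I$ satisfies $P_I\cup N_I=B$.*

*b) $\sum_{J\text{ present}}2^{-|B\setminus P_J|}\ge1$.*

*c) For every $H\in B$ there is a present piece $k(H)$ with $N_{k(H)}=\{H\}$. If $D\subseteq B$ and $w:D\to\mathbb R_{\ge0}$ has $w(D)>0$, then some $H\in D$ satisfies*

$$w\big(\{H\}\cup(P_{k(H)}\cap D)\big)\ge\frac{w(D)}{2t}.$$

**Proof.** Let $y\in\{0,1\}^B$ be the incidence vector of $E\subseteq B$. The orthant $W^E$ is free exactly for $E=\emptyset$. Inclusion–exclusion and (1) therefore give

$$\prod_{H\in B}(1-y_H)=\sum_{I\text{ present}}(-1)^{|I|}\prod_{H\in N_I}y_H\prod_{H\in P_I}(1-y_H).$$

Both sides are multilinear, so this is an identity of polynomials. The left side has degree $|B|$. Hence so has some term on the right, which is a). Substituting $y_H=-1$ for all $H$ gives $2^{|B|}\le\sum_{J\text{ present}}2^{|P_J|}$, which is b).

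For c), let $R_{k(H)}$ be a piece covering $W^{\{H\}}$. It does not cover $W$, so $N_{k(H)}=\{H\}$ by (1). In particular these pieces are distinct.

Join $H,H'\in D$ by an edge if $H'\in P_{k(H)}$ or $H\in P_{k(H')}$. If $E\subseteq D$ spans no edge, then by (1) all pieces $k(H)$, $H\in E$, cover $W^E$. Hence $|E|\le t$.

The theorem of Motzkin and Straus [MS65] states that a graph with clique number at most $t$ and nonnegative vertex weights of total $\omega$ satisfies $2\sum_{\text{edges }uv}w_uw_v\le(1-\frac1t)\omega^2$. Applied to the complement of our graph it yields

$$\sum_{H\in D}w_H^2+2\sum_{\text{edges }HH'}w_Hw_{H'}\ge\frac{w(D)^2}{t}.$$

Consequently

$$\sum_{H\in D}w_H\cdot w\big(\{H\}\cup(P_{k(H)}\cap D)\big)\ \ge\ \sum_{H\in D}w_H^2+\sum_{\text{edges }HH'}w_Hw_{H'}\ \ge\ \frac{w(D)^2}{2t},$$

and c) follows by averaging. ∎

Part a) is the familiar degree argument for subcube partitions. For $t=1$ and equal weights, c) corresponds to the easy half of the interval partition problem solved in [BHKTY10].

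The sets $P_I$ and $N_I$ depend on the unknown point $X$. We now replace them by objects which depend on the pieces only. For $I,J\in\mathcal I$ define

$$sep(I,J):=\{H\in\mathcal H_I\cap\mathcal H_J: R_I\text{ and }R_J\text{ lie on different sides of }H\}.$$

Let $\mathcal S_{IJ}$ be the family of $Q+1$ sets, counted with repetitions, which consists of $\emptyset$ and

$$\{H\}\cup\big(sep(I,k)\setminus sep(I,J)\big),\qquad k=1,\dots,K,\quad H\in\mathcal H_k .$$

A set $D$ is **$r$-supported** by a family $\mathcal S$ if for every $w:D\to\mathbb R_{\ge0}$ there is an $S\in\mathcal S$ with $S\subseteq D$ and $w(S)\ge w(D)/r$. Finally, for $D\subseteq\mathcal H$ put

$$G(I,J,D):=R_I\cap R_J\cap\bigcap_{H\in D}H .$$

**Theorem 2.3** *Assume (T), and let $X$ be a local minimizer on $F$ of a convex function $\varphi:\mathbb R^d\to\mathbb R$. Then there are $I\in\mathcal I$, $\mathcal J\subseteq\mathcal I$ and sets $D_J\subseteq\mathcal H$, $J\in\mathcal J$, such that*

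*a) for every $J\in\mathcal J$, the point $X$ lies in $G(I,J,D_J)$ and minimizes $\varphi$ there,*

*b) every $D_J$ is $2t$-supported by $\mathcal S_{IJ}$,*

*c) $\sum_{J\in\mathcal J}2^{-|D_J|}\ge1$. In particular $|D_J|\le\log_2L$ for some $J\in\mathcal J$.*

**Proof.** First let $\varphi$ be differentiable, and choose $W$ and $B$ as in Lemma 2.1. Take $I$ from Lemma 2.2a), let $\mathcal J$ consist of all present sets, and put $D_J:=N_I\setminus P_J$. Since $D_J\subseteq B\setminus P_J$, Lemma 2.2b) gives c). Since $B=P_I\cup P_J\cup D_J$, we have $X\in G(I,J,D_J)\subseteq C$, and Lemma 2.1a) gives a).

For b), consider any present $J'$ and a hyperplane $H\in(\mathcal H_I\cap\mathcal H_{J'})\setminus B$. If $X\notin H$, both $R_I$ and $R_{J'}$ lie on the side of $X$. If $X\in H$, then $H\in\mathcal H(X)\setminus B$, and both lie on the side of $W$. Therefore

$$sep(I,J')=(N_I\cap P_{J'})\cup(P_I\cap N_{J'}).$$

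Now let $H\in D_J$ and $k=k(H)$. Then $N_k=\{H\}\subseteq N_I$, so $sep(I,k)=N_I\cap P_k$. It follows that

$$sep(I,k)\setminus sep(I,J)=(N_I\cap P_k)\setminus P_J=P_k\cap D_J .$$

Hence the sets $\{H\}\cup(P_{k(H)}\cap D_J)$, $H\in D_J$, belong to $\mathcal S_{IJ}$ and are contained in $D_J$. Lemma 2.2c) provides the required set when $w(D_J)>0$, and $\emptyset$ serves when $w(D_J)=0$.

Now let $\varphi$ be any convex function, and put $\psi(Y):=\varphi(Y)+\|Y-X\|^2$. For a small closed ball $U$ around $X$, the point $X$ is the unique minimizer of $\psi$ on $F\cap U$. Mollification gives differentiable convex functions $\psi_\nu$ which converge to $\psi$ uniformly on compact sets. Minimizers $X_\nu$ of $\psi_\nu$ on $F\cap U$ converge to $X$. For large $\nu$ they are therefore local minimizers on $F$, and the first part applies to them.

There are only finitely many choices of $I$, $\mathcal J$ and $(D_J)$, so one choice occurs for infinitely many $\nu$. It satisfies b) and c). In the limit, $X$ lies in each $G=G(I,J,D_J)$ and minimizes $\psi$ there. For $Y\in G$ and $0<\lambda\le1$ we get

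$$\varphi(X)\le\psi\big(X+\lambda(Y-X)\big)\le\varphi(X)+\lambda\big(\varphi(Y)-\varphi(X)\big)+\lambda^2\|Y-X\|^2 .$$

Letting $\lambda\to0$ shows $\varphi(Y)\ge\varphi(X)$, which is a). ∎

## 3 Polynomial Algorithm for Bounded Overlap

By Theorem 2.3, an optimal location is determined by at most $2t$ pieces and a set $D$ of at most $\log_2L$ hyperplanes. There are superpolynomially many sets of this size, but few of them are supported. Lemma A.1 in the Appendix shows that for a family of $q$ sets and an integer $r\ge2$,

$$\sum_{D\ r\text{-supported}}\gamma^{|D|}\le q^r,\qquad\text{where }\gamma:=\Big(1-\frac1r\Big)^{r-1}\in\Big(\frac14,\frac12\Big]. \tag{2}$$

It also computes a list of at most $q^r\gamma^{-s}$ sets which includes all $r$-supported sets of size at most $s$.

It remains to recognize feasible candidates. This is done by the counting test of [Iwa89] and [FHRSV24].

**Lemma 3.1** *Assume (T). A point $X$ belongs to $F$ if and only if the normals of $\mathcal H(X)$ are independent and*

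$$\mu(X):=\sum_{I\in\mathcal I:\ X\in R_I}(-1)^{|I|}\,2^{-|\mathcal H_I\cap\mathcal H(X)|}>0 .$$

**Proof.** If the normals are dependent, then $X\notin F$ by (T). Otherwise each $R_I$ occurring in the sum covers a fraction $2^{-|\mathcal H_I\cap\mathcal H(X)|}$ of the orthants at $X$, and the other $R_I$ cover none. By inclusion–exclusion, $\mu(X)$ is the fraction of free orthants. ∎

**Algorithm for center problems with touching forbidden polyhedra**

**Input:** existing facilities $Ex_1,\dots,Ex_M$ and pieces $R_1,\dots,R_K$ satisfying (T)

**Output:** the set $Opt^R$ of all optimal locations, which is empty if $F=\emptyset$

1. Compute $\mathcal I$ by enlarging index sets one element at a time, testing $int(R_I)\neq\emptyset$ by linear programming. Put $t:=\max_{I\in\mathcal I}|I|$ and $s:=\lfloor\log_2L\rfloor$.

2. Put $\mathcal G:=\emptyset$. **For all** $I,J\in\mathcal I$ **do**: apply Lemma A.1 to $\mathcal S_{IJ}$ with $r=2t$ and size bound $s$, and add $G(I,J,D)$ to $\mathcal G$ for every listed set $D$.

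3. **For all** nonempty $G\in\mathcal G$ **do**: compute the minimizer $X_G$ of $g$ on $G$. Let Cand be the set of these points.

4. Delete from Cand the points which fail the test of Lemma 3.1.

5. **Output** the points of Cand with the smallest value of $g$.

**Proof of Theorem 1.1.** The function $g^2$ is strictly convex and coercive. So every $X_G$ exists and is unique, and an optimal location exists if $F\ne\emptyset$. By Theorem 2.3 every local minimizer of $g$ on $F$ equals $X_G$ for some $G\in\mathcal G$. Together with Lemma 3.1 this shows that the algorithm is correct.

Since $\gamma^{-s}\le4^s\le L^2$ and $L\le(Q+1)^t$, we have

$$|\mathcal G|\le L^2\,(Q+1)^{2t}\,L^2\le(Q+1)^{6t}.$$

This is the first bound in b). The point $X_G$ is found from the convex quadratic program

$$\min\big\{\|X\|^2+y:\ X\in G,\ \ y\ge\|Ex_m\|^2-2\,Ex_m\cdot X\ \ (m=1,\dots,M)\big\},$$

which can be solved exactly in polynomial time [KTK80]. Step 1 needs at most $KL$ linear programs. Each test in step 4 needs a rank computation and a sum of at most $L$ terms. With the time bound of Lemma A.1 for step 2, we obtain a).

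Finally let $t=1$, so that $L=K+1$, $r=2$ and $\gamma=\frac12$. Give a triple $(I,J,D)$ the weight $2^{-|D|}$ if $D$ is 2-supported by $\mathcal S_{IJ}$. By (2), all triples together weigh at most $(K+1)^2(Q+1)^2$. Theorem 2.3 assigns to each local minimizer triples of total weight at least 1. No triple is assigned twice, because it determines its minimizer. This proves the second bound in b). ∎

## 4 Extensions

### 4.1 Weights $v_i\ne1$ and other objectives

Steps 1 and 2 do not use the existing facilities. By Theorem 2.3, the one list $\mathcal G$ serves all convex functions $\varphi:\mathbb R^d\to\mathbb R$: every local minimizer of $\varphi$ on $F$ minimizes $\varphi$ on a member of $\mathcal G$.

For positive weights, the square of $\max_m v_m\,l_2(X,Ex_m)$ is again strictly convex. So Theorem 1.1b) holds unchanged, and in the algorithm only the objective in steps 3 and 5 has to be replaced.

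### 4.2 Additional linear constraints

Suppose that the new facility must also lie in a closed convex polyhedron $P$, given by rational inequalities which are counted in $\ell$. No assumption is made on the position of $P$.

**Theorem 4.1** *Under (T), all minimizers of $g$ on $F\cap P$ can be computed in time $(Q+1)^{O(t)}\ell^{O(1)}$.*

**Proof.** Let $X$ be such a minimizer and $Z$ a free orthant at $X$. By convexity, $X$ minimizes $g$ on $Z\cap P$. By Hoffman's error bound [Hof52] there is a constant $c$, which we take common to all free orthants, such that

$$dist(Y,Z\cap P)\le c\cdot dist(Y,P)\qquad\text{for all }Y\in Z.$$

As $g$ is 1-Lipschitz, $g(Y)+c\cdot dist(Y,P)\ge g(X)$ on $Z$. Hence $X$ is a local minimizer on $F$ of the convex function $g+c\cdot dist(\cdot,P)$. It minimizes this function on some $G\in\mathcal G$, and so it minimizes $g$ on $G\cap P$. It therefore suffices to replace $G$ by $G\cap P$ in step 3. ∎

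### 4.3 Dependence on the overlap

In the *multicolored independent set problem* the $n$ vertices of a graph are partitioned into classes $V_1,\dots,V_t$. One asks for an independent set with one vertex in each class. This problem is NP-hard. Under the Exponential Time Hypothesis (ETH) it has no algorithm with running time $f(t)n^{o(t)}$ for any computable $f$, see [CFK+15, Chapter 14].

**Theorem 4.2** *For boxes with unbounded overlap the restricted center problem is NP-hard. Under ETH it cannot be solved in time $f(t)\ell^{o(t)}$ for any computable $f$.*

**Proof.** We may assume that the graph has an edge. Use one coordinate for each vertex and the $t$ boxes

$$R_i:=\{X:x_u\le1\text{ for all }u\in V_i\}.$$

A point is feasible exactly if every class contains a vertex $u$ with $x_u\ge1$. For each edge $uv$ place a facility at $-(e_u+e_v)$, where $e_u$ denotes a unit vector. Its squared distance from $X$ is $\|X\|^2+2(x_u+x_v)+2$.

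The incidence vector of a multicolored independent set is feasible and has $g^2\le t+4$. If there is no such set, then every feasible $X$ has $\|X\|^2\ge t$ and $x_u,x_v\ge1$ for some edge $uv$. Hence $g(X)^2\ge t+6$. ∎

The exponent in Theorem 1.1b) is also best possible up to a constant factor.

**Theorem 4.3** *For every $t\ge1$ and $0<\varepsilon<1$ there are instances with one existing facility, boxes of overlap at most $t$ and arbitrarily large $Q$ which have at least $Q^{2t-\varepsilon}$ optimal locations.*

**Proof.** By [BHKTY10], the nonempty subsets of $\{1,\dots,b\}$ can be partitioned into intervals whose top sets have at least $b/2$ elements. Taking complements, we partition the proper subsets into intervals $[A,A']$ with $|A|\le b/2$.

Dissect $\mathbb R^n$ into the boxes

$$U_0:=\{x_u\le1\text{ for all }u\},\qquad U_v:=\{x_v\ge1,\ x_u\le1\text{ for all }u<v\},\quad v=1,\dots,n.$$

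For each interval $[A,A']$ and each $(v_j)\in\{1,\dots,n\}^A$ form a box in $(\mathbb R^n)^b$. Its $j$-th factor is $U_{v_j}$ for $j\in A$, $\mathbb R^n$ for $j\in A'\setminus A$, and $U_0$ for $j\notin A'$.

For an interior point of this box, the set of blocks lying outside $U_0$ belongs to $[A,A']$. So the point determines the interval and then $(v_j)$, and the boxes have disjoint interiors. Their union consists of the points with at least one block in $U_0$.

Take $t$ copies of this family on disjoint sets of coordinates. The overlap is at most $t$, and

$$n\le Q\le t\,b\,2^b\,n^{b/2+1}.$$

A point is feasible exactly if each of its $bt$ blocks has a coordinate which is at least 1. With the facility at the origin, the optimal locations are the $n^{bt}$ points whose blocks are standard unit vectors. Fix $b>4t/\varepsilon$, so that $(b/2+1)(2t-\varepsilon)<bt$, and let $n$ grow. ∎

### 4.4 Holes and minimal models

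Theorem 1.1 has two consequences which do not mention facilities. A *hitting formula* is a formula in conjunctive normal form in which no assignment falsifies two clauses, see [Iwa89] and [FHRSV24]. A model is *minimal* if its set of true variables is inclusion-minimal among all models.

**Corollary 4.4**

*a) If $R$ is a union of $K$ boxes in $\mathbb R^d$ with disjoint interiors, then $\mathbb R^d\setminus int(R)$ has at most $(K+1)^2(2dK+1)^2$ connected components.*

*b) A hitting formula with $K$ clauses and $Q$ literal occurrences has at most $(K+1)^2(Q+1)^2$ minimal models. They can be listed in polynomial time.*

**Proof.** a) There are finitely many components, and they are closed. So each contains a local minimizer of the distance to the origin. Moreover $Q\le2dK$.

b) We may assume that no clause is empty or tautological. Read $x_i\ge0$ as "true" and $x_i\le0$ as "false". The assignments falsifying a clause form a box, and these boxes have disjoint interiors. Place one facility at $(-1,\dots,-1)$.

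For a set $A$ of variables let $X_A$ have coordinates $0$ on $A$ and $-1$ elsewhere. The coordinate orthants containing $X_A$ correspond to the subsets of $A$. If $A$ is a minimal model, then near $X_A$ the set $F$ coincides with the orthant of $A$, so $X_A$ is a local minimizer. This gives the bound and shows $X_A\in$ Cand. Finally, $2^{|A|}\mu(X_A)$ counts the models contained in $A$, so minimality can be tested in polynomial time. ∎

## APPENDIX

The following lemma is related to Shearer's inequality [CGFS86], but here the fractional cover may vary with $D$. The proof uses multiplicative weights. It eliminates one variable at a time, in the manner of Gurvits' capacity method [Gur08].

**Lemma A.1** *Let $\mathcal S$ be a family of $q$ subsets of $\{1,\dots,n\}$, let $r\ge2$ be an integer, and let $\gamma=(1-\frac1r)^{r-1}$. Then*

$$\sum_{D\ r\text{-supported by }\mathcal S}\gamma^{|D|}\le q^r .$$

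*For every integer $s\ge0$, a list of at most $q^r\gamma^{-s}$ sets containing all $r$-supported sets of size at most $s$ can be computed in time polynomial in $q^r$, $2^s$, $r$ and $n$.*

**Proof.** We build a tree of depth $n$. A node at depth $i$ carries a set $D\subseteq\{1,\dots,i\}$ and numbers $x_j\ge1$ for $j\in D$. A member $S\in\mathcal S$ is *alive* at this node if $S\cap\{1,\dots,i\}\subseteq D$. Its *mass* is then $\prod_{j\in S\cap D}x_j$. Let $a$ be the total mass of the alive members, and define the potential

$$\Phi:=\frac{\gamma^{|D|}\,a^r}{\prod_{j\in D}x_j}.$$

The root has $D=\emptyset$ and $\Phi=q^r$.

At a node of depth $i<n$ write $a=a_0+a_1$, where $a_1$ is the mass of the alive members containing $i+1$. The first child leaves $D$ unchanged and has total mass $a_0$. If $a_1>0$, a second child adds $i+1$ to $D$, with

$$x_{i+1}=x:=\max\Big\{1,\ \frac{a_0}{(r-1)a_1}\Big\}.$$

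Its total mass is $a_0+xa_1$.

*The potentials of the children sum to at most that of the parent.* This is clear for $a_1=0$. For $a_1>0$ it amounts to

$$a_0^r+\gamma\,\frac{(a_0+xa_1)^r}{x}\le a^r .$$

If $a_0\ge(r-1)a_1$, the left side equals $a_0^r+ra_0^{r-1}a_1\le(a_0+a_1)^r$. Otherwise $x=1$ and $a_0<(1-\frac1r)a$, so the left side is at most $2\gamma a^r\le a^r$. It follows that the potentials at each depth sum to at most $q^r$.

*Supported sets keep a large potential.* Let $D^*$ be $r$-supported. Taking $w$ concentrated on one element shows that each element of $D^*$ lies in a member $S\subseteq D^*$. Such members are alive at every node with $D=D^*\cap\{1,\dots,i\}$. Hence the tree contains a path of such nodes from the root to a leaf.

At a node of this path put $w_j=\log x_j$ for $j\in D$ and $w_j=0$ for $j\in D^*\setminus D$. There is a member $S\subseteq D^*$ with $r\,w(S)\ge w(D^*)$. It is alive and has mass at least $(\prod_{j\in D}x_j)^{1/r}$. Therefore

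$$\Phi\ge\gamma^{|D|}\quad\text{along the whole path.} \tag{3}$$

Summing (3) over the leaves proves the inequality.

*Computing the list.* Generate the tree level by level, and discard every node with $|D|>s$ or $\Phi<\gamma^{|D|}$. By (3), all $r$-supported sets of size at most $s$ reach depth $n$. Every surviving node has $\Phi\ge\gamma^s$, so each level keeps at most $q^r\gamma^{-s}$ nodes.

It remains to bound the size of the numbers. Let $\Pi$ be the product of the numerators of the $x_j$, $j\in D$, in lowest terms. After multiplication by the product of the denominators, all masses are integers not exceeding $\Pi$. So the next numerator is at most $q\Pi$, and adding an element to $D$ replaces $\Pi$ by at most $q\Pi^2$. Thus $\Pi\le q^{2^{|D|}-1}$, and all numbers have length polynomial in $2^s$, $r$ and $\log q$. ∎
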